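\documentclass{article}

\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The bargaining solution of the replicator dynamics\\ with small mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator equation with diffusive mutations is applied to variants of the
Ultimatum Game in which each player's own bid has a positive weight, $\alpha$
or $\beta$, in his outcome. They include the Nash demand game and the double
auction. For smooth concave utilities $u$ and $w$ we prove that, as the
mutation rate $\sigma$ vanishes, all stationary solutions concentrate on the
division that minimises $\alpha/\sqrt{u}+\beta/\sqrt{w}$. In general this is
not the Nash solution. We also prove that product distributions which start in
agreement near any interior division, with width of order $\sigma^{1/3}$, drift
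to the selected division on the time-scale $\sigma^{-2/3}$ and stay near it.
\end{abstract}

\section{Introduction}

Bargaining games have many equilibria, and much work has gone into deciding
which of them survives a small amount of noise. Nash \cite{N} smoothed the
payoffs and recovered his axiomatic solution. Carlsson \cite{C} let the players
make errors and found asymmetric versions of it. In finite populations with
rare mistakes, Young obtained the Nash solution \cite{Y1} and, for contract
games, that of Kalai and Smorodinsky \cite{Y2}. With logit mistakes, Hwang et
al.\ \cite{HLNN} and Hwang \& Rey-Bellet \cite{HR} found further solutions,
among them the egalitarian one.

A deterministic model with local mutations was proposed by Ruijgrok \& Ruijgrok
\cite{RR}, who added a diffusion term to the replicator equation on a
continuous strategy space. They solved the stationary equation for $2\times2$
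games in terms of Airy functions. For the Ultimatum Game they found numerically
that the average offer decreases very slowly with the mutation rate. Akdeniz \&
van Veelen \cite{AV} have since shown that it matters in this game whether
mutations are local or, as in Gale et al.\ \cite{GBS}, global.

In the Ultimatum Game the responder's threshold decides whether there is a
deal, but has no influence on its terms. We ask which division the equation of
\cite{RR} selects when the threshold does have some influence. To our knowledge
this has not been considered before.

In section 2 we define the games. Without mutations every division is an
equilibrium, and there can be mixed equilibria as well.

In section 3 we prove that all stationary solutions converge to one division as
the mutation rate vanishes. It maximises a weighted power mean of the two
utilities with exponent $-1/2$, where the Nash solution has exponent $0$. For
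instance, if utilities are the shares themselves and the threshold has weight
$k\in(0,1)$ in the transfer, the shares are in the ratio
$k^{2/3}:(1-k)^{2/3}$. We also find the limiting distributions and the
frequency of disagreement.

In section 4 we follow a population that starts in agreement, narrowly
distributed around some other interior division. We prove that it moves towards
the selected division according to an explicit ordinary differential equation,
and that this approximation is uniform for all times.

Section 5 contains the conclusions and some questions that remain open.

\section{From the Ultimatum Game to a family of bargaining games}

As in \cite{RR}, a strategy is a pair $(x,y)\in[0,1]^2$, consisting of the
offer made as proposer and the lowest offer accepted as responder. When an
offer $x$ meets a threshold $y>x$, both players get nothing. For $x\ge y$ the
proposer and the responder get
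\begin{equation}
f(x,y)=u(\alpha x+(1-\alpha)y),\qquad g(x,y)=w((1-\beta)x+\beta y).
\end{equation}
Throughout we assume that $0<\alpha,\beta\le1$ and that
\begin{equation}
u,w\in C^2[0,1]\text{ are concave},\qquad u'<0<w',\qquad u(1)=w(0)=0.
\label{ass}
\end{equation}
The case $\alpha=\beta=1$ is the Nash demand game. The case $\alpha=1-k$,
$\beta=k$ is the double auction \cite{CS}, here with complete information. The
Ultimatum Game is the excluded end point $k=0$, with $u=1-x$ and $w=x$.

Every individual plays both roles. For product distributions $P=H(x,t)V(y,t)$
the equation of \cite{RR} becomes
\begin{equation}
H_t=\sigma H_{xx}+(\Pi_1-c_1)H,\qquad V_t=\sigma V_{yy}+(\Pi_2-c_2)V,
\label{rep}
\end{equation}
with Neumann boundary conditions. Here $H$ and $V$ are probability densities,
\[
\Pi_1(x)=\int_0^xf(x,y)V(y)\,dy,\qquad \Pi_2(y)=\int_y^1g(x,y)H(x)\,dx,
\]
and $c_1=\int\Pi_1H$, $c_2=\int\Pi_2V$. Every stationary distribution $P(x,y)$
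is such a product, because it is the principal eigenfunction of the separable
operator $\sigma\Delta+\Pi_1(x)+\Pi_2(y)$.

We use the abbreviations
\[
\e=\sigma^{1/3},\qquad a=-\alpha u',\qquad b=\beta w',
\]
\[
F(x)=\int_0^xH,\qquad G(x)=\int_x^1V,\qquad T=1-F,\qquad Q=1-G.
\]
The probability of disagreement is $D=\int GH=\int FV$. At every point,
$FG\le D\le F+G$.

The substitution $(x,y)\to(1-y,1-x)$ exchanges the roles and preserves the
class of games. Each statement therefore has a \emph{mirror image}. The letters
$C$ and $c$ denote positive constants that do not depend on $\e$, which is
taken to be small.

\subsection{The equation without mutation}

For $\sigma=0$, every pair of point masses $H=V=\delta_x$ with $0<x<1$ is a
strict equilibrium, which we call a convention. The demand game also has a
mixed equilibrium for every $0<l<r<1$. In it, a fraction $w(l)/w(r)$ of the
proposers offers $r$ and the others offer $l$. A fraction $u(r)/u(l)$ of the
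responders demands $l$ and the others demand $r$.

\subsection{Profiles at a wall}

Near a convention, proposers gain at the rate $a$ by lowering their offers,
until they meet the thresholds. These act as an absorbing wall. Let
$-\xi_0=-2.338\ldots$ be the first zero of $\Ai$. For $a>0$ and
$\gamma\in\mathbb R$ define the probability density
\[
\varphi_{a,\gamma}(\zeta)=\mathrm{const}\cdot e^{-\gamma\zeta/2}
\Ai(a^{1/3}\zeta-\xi_0)\quad(\zeta>0),
\]
extended by zero. Then $h=\varphi_{a,\gamma}(\zeta-\gamma\tau)$ solves
$h_\tau=h_{\zeta\zeta}+(\mathrm{const}-a(\zeta-\gamma\tau))h$ to the right of a
wall that moves with speed $\gamma$. Its flux into the wall is
\begin{equation}
K(a,\gamma)=\varphi'_{a,\gamma}(0+)=
\frac{a^{2/3}\Ai'(-\xi_0)}
{\int_0^\infty\exp(-\frac12\gamma a^{-1/3}\xi)\,\Ai(\xi-\xi_0)\,d\xi}.
\end{equation}
As a function of $\gamma$ it increases from $0$ to $\infty$, with positive
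derivative. Also $K(a,0)=\kappa a^{2/3}$, with $\kappa\approx0.55$.

A disagreement costs the proposer $u$ and the responder $w$, and both take part
in the same disagreements. This suggests that the two fluxes are in the ratio
$u:w$. We therefore define $\Gamma\in C^1(0,1)$ by
\begin{equation}
\frac{K(a(x),\Gamma(x))}{u(x)}=\frac{K(b(x),-\Gamma(x))}{w(x)}.
\label{speed}
\end{equation}
By (\ref{ass}), $\Gamma(x)$ has the sign of $x^*-x$, where $x^*$ is the unique
root of
\begin{equation}
\frac{a(x)^{2/3}}{u(x)}=\frac{b(x)^{2/3}}{w(x)}.
\label{star}
\end{equation}
Equivalently, $x^*$ minimises $\alpha/\sqrt{u}+\beta/\sqrt{w}$. The next two
sections justify this picture.

\section{Stationary solutions of the full equation}

\begin{theorem}
Assume (\ref{ass}) and $0<\alpha,\beta\le1$. Eq.(\ref{rep}) has a stationary
solution for every $\sigma>0$. For any choice of stationary solutions there are
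points $x_\sigma\to x^*$ such that, as $\sigma\to0$,
\[
\e H(x_\sigma+\e\zeta)\to\varphi_{a,0}(\zeta),\qquad
\e V(x_\sigma+\e\zeta)\to\varphi_{b,0}(-\zeta)\qquad\text{in }L^1(\mathbb R),
\]
and $D/\e\to\kappa a^{2/3}/u$. Here $a$, $b$ and $u$ are evaluated at $x^*$.
\end{theorem}

Since we do not know beforehand that the population is concentrated, we will
derive a flux balance at each of its two edges. The two balances turn out to be
compatible only if the edges coincide.

\subsection{Existence and first estimates}

Map a pair $(H,V)$ of continuous probability densities to the normalised
principal Neumann eigenfunctions of $\sigma\partial^2+\Pi_1$ and
$\sigma\partial^2+\Pi_2$. This map is continuous and compact, so it has a fixed
point by Schauder's theorem. Integration shows that the eigenvalues are $c_1$
and $c_2$. Conversely, the $c_i$ of any stationary solution are the principal
eigenvalues.

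We need two facts about a function $Y\ge0$.
\begin{description}
\item (i) If $Y''\ge-CY/\ell^2$ on $[x-\ell,x+\ell]$, then
$\ell Y(x)+\ell^2|Y'(x)|\le C'\int_{x-\ell}^{x+\ell}Y$. Indeed, adding to $Y$
the second primitive of $CY/\ell^2$ based at $x$ gives a non-negative convex
function. Near $0$ and $1$ we apply this after even reflection.

\item (ii) If $Y''\ge Y/\ell^2$ on an interval, then
$Y\le2e^{-d/\ell}\sup Y$ at distance $d$ from its ends. If the interval is
$[x_0,1]$ and $Y'(1)=0$, then $Y$ decreases and
$\int_x^1Y\le e^{-(x-x_0)/\ell}\int_{x_0}^1Y$. This is the maximum principle
for $Y$ and for $\int_x^1Y$.
\end{description}

Differentiating the payoffs gives
\begin{equation}
\Pi_1'=uV-A,\qquad\Pi_2'=-wH+B,\label{der}
\end{equation}
with $A=-\int_0^xf_xV\,dy$ and $B=\int_y^1g_yH\,dx$. For a constant $m_0>0$ we
have $m_0Q\le A\le CQ$ and $m_0T\le B\le CT$.

Let $m_i=\max\Pi_i$. Since $\Pi_1'\ge-C$, the Rayleigh quotient of a bump on
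$[x,x+\e]$ gives $c_1\ge\Pi_1(x)-C\e$ for $x\le1-\e$. On $[1-\e,1]$ the
function $\Pi_1$ rises by at most $u(1-\e)\le C\e$. Together with the mirror
image this yields
\begin{equation}
c_i\le m_i\le c_i+C\e.\label{top}
\end{equation}
Moreover $f\ge u(x)$ and $g\ge w(y)$ for $x\ge y$, so that
\begin{equation}
uQ\le m_1,\qquad wT\le m_2.\label{mass}
\end{equation}

\subsection{The average payoffs do not vanish}

On $[1/8,1]$ we have $T\le Cm_2$, and hence $\Pi_2'\le Cm_2$. Put
$\ell=\min(1/8,\e m_2^{-1/3})$. A bump on $[y-\ell,y]$ gives
$\Pi_2(y)-c_2\le C\sigma/\ell^2$ for $y\ge1/4$. By (i),
\begin{equation}
V\le C/\ell,\qquad|V'|\le C/\ell^2\qquad\text{on }[1/2,1].\label{Vb}
\end{equation}
Thus $Q(1-c\ell)\ge1/2$, and $m_1\ge c\ell$ by (\ref{mass}). It follows that
$\max(m_1,m_2)\ge c\e^{3/4}$.

Suppose that $m_2\ge c\e^{3/4}$, so that $c_2\ge m_2/2$. Define the right edge
$z$ by
\[
T(z)=\frac{c_2}{2w(1)}.
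\]
Then $\Pi_2\le c_2/2$ on $[z,1]$, and (ii) applies to $V$ with a length
$O(\e^{9/8})$. So $V$ and $G$ are smaller than any power of $\e$ on
$[z+\e,1]$, and there $\Pi_1'\le-m_0/2$. By (\ref{top}), $c_1-\Pi_1\ge\e$ on
$[z+C\e,1]$. Applying (ii) to $H$ we obtain
\begin{equation}
T(z+\e\zeta)\le Ce^{-\zeta}\,T(z)\qquad(\zeta\ge0).\label{tail}
\end{equation}

We now show that
\begin{equation}
d:=1-z+\e\ge c\,c_2^{1/3}.\label{edge}
\end{equation}
We may assume $z\ge3/4$. Write $c_1-\Pi_1=U+k$, where
\[
0\le k(x)=\int_x^1(uV+m_0G)\le C(1-x)G(x),\qquad m_0\le U'=A+m_0G\le C.
\]
If $U(z-n\e)\ge\e$, then (ii) gives
$T(z)\le e^{-n}T(z-n\e)\le Ce^{-n}c_2$. This is false for a large constant $n$,
so $U(z)\le C\e$. Since $U'\ge m_0$ and $U+k\ge-C\e$, we can fix $n$ so large
that $k\ge\e$ on $I_0=[z',z'+\e]$, where $z'=z-n\e$. By (\ref{tail}) we can
also arrange that $T(z+n\e)\le T(z)/2$.

On $I_1=[z',z+n\e]\cap[0,1]$ we have $\sigma H''\le C\e H+kH$. Integrate this
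inequality forward from the midpoint of $I_0$, where (i) bounds $H$ and $H'$.
The result is
\[
\tfrac12T(z)\le\int_{I_1}H\le C\int_{I_0}H+\frac C\e\int_{I_1}kH
\le\frac{C}{\e}\int_{I_1}kH.
\]
With $J=\int_{z'}^1GH$, this gives $\e c_2\le CdJ$.

On the other hand, (\ref{der}) shows that for $y\ge z'$
\[
c_2-\Pi_2(y)\ge-C\sigma/\ell^2+w(\tfrac12)\int_{z'}^yH-Cc_2(y-z').
\]
Multiply by $V$ and integrate over $[z',1]$. The left side becomes
$-\sigma V'(z')$, and $\int_{z'}^1(y-z')V\le C\e$. Using (\ref{Vb}) and
$\sigma/\ell^2=\e m_2^{2/3}$ we find $J\le C\e c_2^{2/3}$. The two bounds on
$J$ prove (\ref{edge}).

Because $c_2^{1/3}\gg\e$, it follows that
$m_1\ge u(z+\e)Q(z+\e)\ge c\,m_2^{1/3}$. In particular $m_1\ge c\e^{3/4}$, so
the mirror argument applies and gives $m_2\ge c\,m_1^{1/3}$. The same two
inequalities result if we start from $m_1\ge c\e^{3/4}$. We conclude that
$c_1$, $c_2$ and $1-z$ are bounded away from zero.

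\subsection{The right edge of the population}

Take a sequence $\e\to0$ along which $z\to r<1$, the $c_i$ converge, and $H$
and $V$ converge weakly. The limit measures are supported in $[0,r]$, and $r>0$
because $\lim c_2\le w(r)$. Let $\nu$ be the limit of $V$, and put
\[
\bar A=-\int f_x(r,y)\,d\nu(y)>0.
\]

Let $h_\e$, $v_\e$ and $W_i$ be the functions $\e H$, $\e V$ and
$(c_i-\Pi_i)/\e$, evaluated at $z+\e\zeta$. Then $W_i\ge-C$ and
\begin{equation}
h_\e''=W_1h_\e,\quad v_\e''=W_2v_\e,\quad
W_1'=A-uv_\e/\e,\quad W_2'=-B+wh_\e/\e.\label{inner}
\end{equation}
By (i), a subsequence of $(h_\e,v_\e)$ converges locally uniformly to a bounded
Lipschitz pair $(h,v)$. The second derivatives are bounded below, so the first
derivatives converge wherever the limit is differentiable. By (\ref{tail}),
$p=\int h>0$.

Suppose that $h(\zeta_0)>0$. Then $W_2\ge c/\e$ for all $\zeta\ge\zeta_0$: for
$\zeta\le0$ by (\ref{inner}), and for $\zeta\ge0$ by the choice of $z$. By
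(ii),
\begin{equation}
v_\e(\zeta)/\e\to0\quad\text{and}\quad G(z+\e\zeta)/\e\to0
\qquad(\zeta>\zeta_0).\label{seg}
\end{equation}
Similarly, if $v(\zeta_0)>0$, then $W_1\ge c/\e$ on compact subsets of
$(-\infty,\zeta_0]$, and $h_\e/\e\to0$ locally uniformly on
$(-\infty,\zeta_0)$.

Let $s=\inf\{h>0\}$. On $(s,\infty)$ we have $v=0$ and $W_1'\to\bar A$, locally
uniformly. There $W_1$ stays locally bounded, since otherwise (ii) would give
$h=0$. So along a subsequence $W_1$ tends to a linear function with slope
$\bar A$, and $W_1\ge-C$ forces $s>-\infty$. Thus $h$ is a bounded non-negative
solution of Airy's equation with $h(s)=0$, that is,
\[
h(\zeta)=p\,\varphi_{\bar A,0}(\zeta-s).
\]

Now integrate (\ref{inner}) over $[s-\delta,s+\delta]$, expressing $W_1$
through its value at the right end and $W_2$ through its value at the left end.
The same double integral
\[
J_\e=\frac1\e\iint_{s-\delta<\zeta<\eta<s+\delta}h_\e(\zeta)v_\e(\eta)
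\]
appears in both equations:
\begin{align}
h_\e'(s+\delta)-h_\e'(s-\delta)&=(u(r)+o(1))J_\e+O(\delta),\label{j1}\\
v_\e'(s+\delta)-v_\e'(s-\delta)&=(w(r)+o(1))J_\e+O(\delta)
+W_2(s-\delta)\int_{s-\delta}^{s+\delta}v_\e.\label{j2}
\end{align}
Since $W_2\ge-C$, we get
$-v'(s-\delta)\ge h'(s+\delta)w(r)/u(r)-C\delta>0$ for almost all small
$\delta$. Hence $v>0$ just to the left of $s$.

Consequently $h_\e/\e\to0$ on $(-\infty,s)$, and by (\ref{tail}) we have
$W_2'\to-b(r)p$ there. The argument used for $h$ now shows that $W_2$ has a
linear limit on $(-\infty,s)$ and that
\[
v(\zeta)=q\,\varphi_{b(r)p,\,0}(s-\zeta),\qquad 0<q\le1.
\]
In particular the last term of (\ref{j2}) is $O(\delta)$. Letting $\e\to0$ and
then $\delta\to0$ gives the flux balance
\begin{equation}
\frac{\kappa\,p\,\bar A^{2/3}}{u(r)}=\lim_{\delta\to0}\lim_{\e\to0}J_\e
=\frac{\kappa\,q\,(b(r)p)^{2/3}}{w(r)}.\label{bal}
\end{equation}
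Because $W_2(s-1)$ is bounded, we also have
$\lim c_2=\lim\Pi_2(z+\e(s-1))=p\,w(r)$.

\subsection{The two edges coincide}

The mirror construction gives a left edge $l>0$, and both limit measures are
supported in $[l,r]$. By (\ref{top}) and (\ref{mass}), $\lim c_2\ge w(l)$, so
$p\ge w(l)/w(r)$. By concavity, $\bar A\ge a(l)$. Therefore (\ref{bal}) and its
mirror image imply
\begin{equation}
1\ge q\ge\Big(\frac{a(l)}{b(r)}\Big)^{2/3}\frac{w(l)^{1/3}w(r)^{2/3}}{u(r)},
\qquad
1\ge\Big(\frac{b(r)}{a(l)}\Big)^{2/3}\frac{u(r)^{1/3}u(l)^{2/3}}{w(l)}.
\label{two}
\end{equation}
Multiplying these gives $u(l)w(r)\le u(r)w(l)$, which is possible only for
$l=r$. Then $p=1$, $\bar A=a(r)$, and all inequalities in (\ref{two}) are
equalities. So $q=1$ and $r=x^*$.

Since no mass is lost, $h_\e$ and $v_\e$ converge in $L^1$. The same holds in
the mirror construction, so the two constructions differ by a bounded shift of
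$\zeta$. By (\ref{seg}) and its mirror image,
\[
0\le D/\e-J_\e\le\big(G(z+\e(s+\delta))+F(z+\e(s-\delta))\big)/\e\to0,
\]
and (\ref{bal}) gives the limit of $D/\e$. Finally, let $x_\sigma$ be the
median of $H$ minus $\e$ times the median of $\varphi_{a(x^*),0}$. Every
sequence has a subsequence with the limits stated in Theorem 1, which completes
the proof.

\subsection{Examples}

In the double auction with $u=1-x$ and $w=x$, Eq.(\ref{star}) reads
\[
\frac{x^*}{1-x^*}=\Big(\frac{k}{1-k}\Big)^{2/3}.
\]
The Nash solution with weights $1-k$ and $k$ would give the responder the share
$k$. Here a weight of $1\%$ earns him $4.5\%$, and a weight of $10\%$ earns him
$18.8\%$.

In the demand game with $u=1-x$ and $w=8x$ we find $x^*=1/3$. The Nash and
Kalai--Smorodinsky solutions are $1/2$ and the egalitarian solution is $1/9$.
In general (\ref{star}) can be written as $(a/u)/(b/w)=\sqrt{u/w}$. So $x^*$
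always lies between the maximiser of $u^\alpha w^\beta$ and the point where
$u=w$.

The demand game with a single role is the case $u(x)=w(1-x)$, $H(x)=V(1-x)$.
Its stationary solutions converge to the equal split. None of the polymorphic
traps described by Skyrms \cite{S} is a limit of stationary solutions.

If the two roles have mutation rates $d_1\sigma$ and $d_2\sigma$, with fixed
$d_i>0$, the stationary equations are those for the utilities $u/d_1$ and
$w/d_2$. The limit then minimises $\alpha\sqrt{d_1/u}+\beta\sqrt{d_2/w}$, so a
higher mutation rate is an advantage.

\section{Time-dependent solutions}

\begin{theorem}
Assume (\ref{ass}) and $0<\alpha,\beta\le1$, and fix $x_0\in(0,1)$ and
$R\ge1$. Let the initial densities $H$ and $V$ be bounded by $R/\e$ and
supported in $[x_0,x_0+R\e]$ and $[x_0-R\e,x_0]$ respectively. Let $X$ solve
$X'=\Gamma(X)$ with $X(0)=x_0$, so that $X$ tends monotonically to $x^*$. Then,
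uniformly in such initial densities,
\[
\lim_{\sigma\to0}\ \sup_{t\ge0}\int_0^1\big|x-X(\sigma^{2/3}t)\big|\,
\big(H(x,t)+V(x,t)\big)\,dx=0.
\]
\end{theorem}

We use the variables $\zeta=x/\e$ and $\tau=\e t$, and the densities $h=\e H$
and $v=\e V$, with means $S_1$ and $S_2$. Then
$h_\tau=h_{\zeta\zeta}+\e^{-1}(\Pi_1-c_1)h$, and likewise for $v$. Define
\[
\Lambda(\tau)=\frac1\e\int_0^\tau D,\qquad
E(\tau)=\iint|\zeta-\eta|\,h(\zeta)v(\eta)+\Lambda(\tau)-\Lambda((\tau-1)_+).
\]
The function $E$ measures the width of the population and its recent
disagreements. Initially $E\le2R$ and $D=0$.

As long as $E$ is bounded, the equation has a limit with a sharp wall (section
4.1). After a long time this limit can only be a travelling wave (sections 4.2
and 4.3), and at finite times it obeys a fixed bound (section 4.4). Together
these facts will show that $E$ never becomes large.

\subsection{The limit equation}

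Fix a compact interval $I\subset(0,1)$ with $x_0$ and $x^*$ in its interior.

\begin{lemma}
Consider a sequence $\e\to0$ with $E\le E_1$ and $\e S_1\in I$ on
$[0,\tau_\e]$, and with $\e S_1(\tau_\e)\to x$. If $\tau_\e\to\infty$, move the
origin to $(S_1(\tau_\e),\tau_\e)$. If $\tau_\e\to\tau_*<\infty$, move it to
$(x_0/\e,0)$. Along a subsequence $F,G,S_1,S_2,E$ converge locally uniformly,
up to the final time, to continuous limits on $(-\infty,0]$ or $[0,\tau_*]$.
Apart from the initial instant, the limit densities are positive on either side
of a wall $s(\tau)$, vanish beyond it, and satisfy
\begin{equation}
\begin{aligned}
h_\tau&=h_{\zeta\zeta}+(uj-a(\zeta-S_1))h&&(\zeta>s),\\
v_\tau&=v_{\zeta\zeta}+(wj+b(\zeta-S_2))v&&(\zeta<s),\\
h&=v=0,\qquad h_\zeta/u=-v_\zeta/w=j&&(\zeta=s).
\end{aligned}\label{fb}
\end{equation}
Here $j=\Lambda'$, and $u,w,a,b$ are evaluated at $x$.
\end{lemma}

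The proof takes five steps, in which constants may depend on $E_1$. The use of
a weighted difference of the densities is borrowed from the segregation limit
of Dancer et al.\ \cite{DHMP}. In their problem the large terms cancel exactly,
whereas here they leave a derivative that must be estimated.

\medskip\noindent\emph{(a) Bounds.} Write
$\Pi_1=\int_0^1fV\,dy-\int_{\e\zeta}^1fV\,dy$. The first term is
$f(\e\zeta,\e S_1)+O(\e)$. The second integral is non-negative, with
$H$-average at most $CD$. So $c_1\ge u(\e S_1)-C\e-CD$. For $\zeta<S_1$ we also
have $\Pi_1\le CQ\le C/(S_1-\zeta)$, which is less than $u(\e S_1)/2$ when
$S_1-\zeta$ is large. Together with $f_x\le-m_0$ this gives
\[
\e^{-1}(\Pi_1-c_1)\le C+C\Lambda'-c\,|\zeta-S_1|.
\]
Hence, in terms of the Neumann heat semigroup,
\begin{equation}
h(\tau)\le Ce^{(\tau-\tau')\partial^2}h(\tau')\qquad(0\le\tau-\tau'\le1),
\label{dom}
\end{equation}
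and likewise for $v$. It follows that $h,v\le C$ and that $S_1$ moves at most
$C$ in unit time. Moreover
\[
h+v\le Ce^{-c|\zeta-S_1|}.
\]
For $\tau\ge1$ this follows from the Feynman--Kac formula over one unit of
time, and for $\tau\le1$ from (\ref{dom}). Multiplying the equations by $h$ and
$v$ shows that $\iint(h_\zeta^2+v_\zeta^2)\le C$ over each unit of time.

\medskip\noindent\emph{(b) Disagreement is rare.} Every $\tau$ is preceded,
within a time $\sqrt\e$, by a $\tau'$ with $D(\tau')\le C\sqrt\e$. Choose a
point where $F=G$ at time $\tau'$. There both are at most $\sqrt{D(\tau')}$. By
(\ref{dom}), at time $\tau$ both are at most
$C\sqrt{D(\tau')}+C\sqrt{\tau-\tau'}$. Since $D\le F+G$, we find that $D\to0$
uniformly.

\medskip\noindent\emph{(c) The large terms cancel.} We expand $f$ and $g$ and
use the exponential tails, together with
$\iint_{\zeta<\eta}(|\zeta|+|\eta|)h(\zeta)v(\eta)\le C\sqrt D$. On bounded time
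intervals this gives
\begin{align*}
h_\tau&=h_{\zeta\zeta}+(u\Lambda'-a(\zeta-S_1))h-uGh/\e+o(1),\\
v_\tau&=v_{\zeta\zeta}+(w\Lambda'+b(\zeta-S_2))v-wFv/\e+o(1),
\end{align*}
with errors measured in $L^1(d\zeta\,d\tau)$. For $Z=h/u-v/w$ we obtain
\begin{equation}
Z_\tau=Z_{\zeta\zeta}+\Lambda'(h-v)+\Phi-(FG/\e)_\zeta+o(1),\label{Z}
\end{equation}
where $\Phi=-a(\zeta-S_1)h/u-b(\zeta-S_2)v/w$ is bounded in $L^1\cap L^\infty$.

We claim that $FG/\e\to0$ in $L^1_{\rm loc}$. Integrate the equation for $h$ up
to $\zeta$. Since $G$ decreases,
\[
uFG/\e\le F_{\zeta\zeta}-F_\tau+C\Lambda'F+C\sqrt F+o(1).
\]
Multiply by a cut-off $\chi(\zeta)$ and by $\psi(F)$, where $\psi=1$ on
$[0,\rho]$, $\psi=0$ beyond $2\rho$, and $\psi$ is linear in between.
Integration by parts gives
\[
\frac u\e\iint_{F\le\rho}\chi FG\le C\sqrt\rho
+\frac1\rho\iint_{\rho<F<2\rho}\chi h^2+o(1).
\]
Where $F\le2\rho$, averaging over $[\zeta-\sqrt\rho,\zeta]$ shows that
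$h\le2\sqrt\rho+\rho^{1/4}\|h_\zeta\|_2$. As $h\,d\zeta=dF$, the right side is
at most $C\rho^{1/4}+o(1)$. The same bound holds for the set $\{G\le\rho\}$. By
(b) the two sets cover everything for small $\e$. Since $\rho$ is arbitrary,
the claim follows.

\medskip\noindent\emph{(d) Compactness.} Fix a small $\theta$ and let
$0\le\tau-\tau'\le\theta^2$. Let $\chi$ be a smooth step from $0$ to $1$, of
width $\theta$, centred at a point where $F=G$ at time $\tau'$. This point lies
between the two medians, so it stays bounded. By (\ref{dom}) and (b), on
$[\tau',\tau]$ we have
\begin{equation}
\int(1-\chi)h+\int\chi v\le C\theta+o(1),\qquad
\Big|\int\chi''Z\Big|\le C/\theta.\label{step}
\end{equation}
So $\int\chi Z$ changes by at most $C\theta+o(1)$, while
$\int\chi(h-v)\ge1/2$. Testing (\ref{Z}) with $\chi$ gives
\[
\Lambda(\tau)-\Lambda(\tau')\le C\theta+o(1).
\]
Hence, up to a constant, a subsequence of $\Lambda$ converges locally uniformly
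to a function that is H\"older continuous with exponent $1/2$.

By (\ref{Z}) and the Arzel\`a--Ascoli argument, the primitive $F/u+G/w$ of $Z$
now converges locally uniformly along a subsequence. Up to $O(\sqrt D)$, the
terms $F/u$ and $G/w$ are its increasing and its decreasing part. So $F$ and
$G$ converge too, and by the tail bound so do $S_1$, $S_2$ and $E$. In the
limit $FG=0$, so that $h=uZ_+$ and $v=wZ_-$, and
\[
dZ=(Z_{\zeta\zeta}+\Phi)\,d\tau+(uZ_+-wZ_-)\,d\Lambda.
\]

\medskip\noindent\emph{(e) Regularity of the limit.} By (a), every time
interval contains a $\tau'$ at which the $H^1$-norm of $Z$ is bounded in terms
of the length of the interval. Let $\omega(\tau)$ be the sup-norm of a
difference quotient of $Z$ in $\zeta$. For $\tau'<\tau\le\tau'+2$, Duhamel's
formula gives
\[
\omega(\tau)\le C(\tau-\tau')^{-1/4}+C\int_{\tau'}^\tau\omega\,d\Lambda.
\]
The singular term is integrable with respect to $d\Lambda$. By Gronwall's
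inequality, $Z$ is Lipschitz in $\zeta$. Now repeat (d) in the limit, with the
step centred at a point where $Z$ changes sign. The bounds in (\ref{step})
improve to $C\theta^2$ and $C$, so $\Lambda$ is Lipschitz.

Thus $Z_\tau-Z_{\zeta\zeta}$ is bounded. Hence $Z\in W^{2,1}_{p,\rm loc}$ for
all $p<\infty$, $Z_\zeta$ is H\"older continuous, and $Z$ is H\"older
continuous in $\tau$ with exponent $3/4$. Also $Z_\tau=Z_{\zeta\zeta}+qZ$ with
a locally bounded coefficient $q$. Since $FG=0$, the strong maximum principle
shows that at each time the zeros of $Z$ form a bounded interval.

We now use Angenent's theorem \cite{A}. For a solution of such an equation on a
rectangle, non-zero on the vertical sides, the number of zeros is finite after
the initial time, and drops strictly when a multiple zero occurs. So $Z$ has
exactly one zero $s(\tau)$, and it is simple. (At the final time, first
continue $Z$ with $q=0$.) Integrating the equation over $\zeta>s$ and using
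$\int h=1$ gives $\Lambda'=Z_\zeta(s(\tau),\tau)$. This proves Lemma 1.

\medskip
For a limit on $(-\infty,0]$ all these estimates are uniform in time. Let
$\mathcal A$ be the closure of the set of its backward time-translates, each
centred so that $s(0)=0$. This set is compact and invariant under backward
translation, and step (e) applies to each member. By compactness, $j$ is
bounded and bounded away from zero, so $s$ is uniformly H\"older continuous
with exponent $3/4$ on unit intervals. Likewise $h$ and $v$ have positive lower
bounds on their own sides of the wall, at distances between $\delta$ and
$1/\delta$ from it.

\subsection{Comparison of two walls}

\begin{lemma}
Let each of $h,\tilde h$ be a spatial translate of the first component of a
member of $\mathcal A$, or of a wave $\varphi_{a,\gamma}(\zeta-\gamma\tau)$.
Suppose that their walls satisfy $s\le\tilde s\le s+C$ for $\tau\le0$. Then
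$h/\tilde h$ is non-increasing on $\zeta>\tilde s$. If $s(0)=\tilde s(0)$, then
at $\tau=0$ we have $h_\zeta\ge\tilde h_\zeta$ at the wall, with equality only
if $s\equiv\tilde s$.
\end{lemma}

We use a determinant of the Karlin--McGregor type \cite{KM}. For
$0\le\theta\le1$ put
\[
\Delta_\theta=h(\zeta)\tilde h(\eta)-\theta\,h(\eta)\tilde h(\zeta)
\qquad\text{on }\Omega=\{\tilde s(\tau)<\zeta<\eta,\ \tau\le0\}.
\]
This function is bounded, and non-negative on the lateral boundary. It solves
$\mathcal L\Delta_\theta=0$, where
$\mathcal L=\partial_\tau-\partial_\zeta^2-\partial_\eta^2-q$ with
$q\le C-a(\eta-\tilde s)$.

Mollify $\tilde s$ to a function $\hat s$ with $|\hat s-\tilde s|\le\delta$ and
$|\hat s'|\le C\delta^{-1/3}$, and let $\psi=4-e^{-(\zeta-\hat s)/\delta}$. On
$\Omega$, for small $\delta$,
\[
1\le\psi\le4,\qquad
\psi_\tau-\psi_{\zeta\zeta}\ge\tfrac12\delta^{-2}e^{-(\zeta-\hat s)/\delta}.
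\]
So for a small fixed $\delta$ we have $\mathcal L\psi\ge\psi$ outside the core
\[
\Omega_0=\Omega\cap\{\zeta\ge\tilde s+\delta,\ \eta\le\tilde s+1/\delta\}.
\]
If $\Delta_\theta\ge0$ on $\Omega_0$, the maximum principle gives
$\Delta_\theta\ge-Ce^{-(\tau-\tau')}\psi$ on the rest of $\Omega$ for
$\tau\ge\tau'$. Letting $\tau'\to-\infty$ shows that $\Delta_\theta\ge0$ on
$\Omega$.

Let $\theta$ be the largest number in $[0,1]$ for which $\Delta_\theta\ge0$ on
$\Omega$, and suppose $\theta<1$. On the diagonal
$\Delta_\theta=(1-\theta)h\tilde h$. So $\Delta_\theta$ has a positive lower
bound in $\Omega_0$ near the diagonal and, by Harnack's inequality, in all of
$\Omega_0$. We can then increase $\theta$ and keep the sign on $\Omega_0$,
hence on $\Omega$. This is a contradiction, so $\Delta_1\ge0$, which says that
$h/\tilde h$ is non-increasing.

If $s(0)=\tilde s(0)$, the ratio at the wall is at least $1$, because both
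masses are $1$. Equality forces $h=\tilde h$ at $\tau=0$. Then
$\Delta_1\equiv0$ by the strong maximum principle. So $h$ is proportional to
$\tilde h$ on $\zeta>\tilde s$ at all times, and $s\equiv\tilde s$.

\subsection{Solutions with an infinite past}

\begin{lemma}
Every limit on $(-\infty,0]$ in Lemma 1 is a translate of the wave
$h=\varphi_{a,\Gamma}(\zeta-\Gamma\tau)$,
$v=\varphi_{b,-\Gamma}(\Gamma\tau-\zeta)$, where $\Gamma=\Gamma(x)$.
\end{lemma}

The proof is a version of the sliding method \cite{BN}. Fix $\lambda>0$ and
choose a member of $\mathcal A$ that maximises $s(0)-s(-\lambda)$. Call the
maximum $\gamma\lambda$. Then
\[
s(\tau)\le\tilde s(\tau):=s(\tau-\lambda)+\gamma\lambda\qquad(\tau\le0),
\]
with equality at $\tau=0$. Lemma 2 gives $j(0)\ge j(-\lambda)$, and its mirror
image gives $j(0)\le j(-\lambda)$. So we are in the case of equality, and
$s-\gamma\tau$ is periodic.

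At a time where $s-\gamma\tau$ is maximal, compare with the waves whose wall is
the touching straight line. This gives $uj\ge K(a,\gamma)$ and
$wj\le K(b,-\gamma)$, so $\gamma\le\Gamma$ by (\ref{speed}). Thus
$s(0)-s(-\lambda)\le\Gamma\lambda$ for every member of $\mathcal A$ and every
$\lambda$. The mirror argument gives the reverse inequality, so the wall has
constant speed $\Gamma$. Lemma 2, applied in both directions, identifies the
profiles.

\subsection{The initial stage}

\begin{lemma}
There is a number $E_0$, independent of $E_1$ and $\tau_*$, such that
$E\le E_0$ for every limit on $[0,\tau_*]$ in Lemma 1.
\end{lemma}

In this subsection $\Gamma=\Gamma(x_0)$, and constants do not depend on $E_1$.
First, there is a $\tau_0>0$ such that $E\le2R+1$ on $[0,\tau_0]$ for all small
$\e$. Otherwise $E$ would first reach $2R+1$ at times $\tau_\e\to0$, contrary
to Lemma 1 with this bound.

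Next, the comparison of Lemma 2 has a simpler version for initial value
problems. Suppose that $s\le\tilde s$ and that initially the support of $h$
lies to the left of that of $\tilde h$. Remove the normalising factors, which
depend only on time. On a bounded time interval, the negative part of
$e^{-C\tau}\Delta_1$, extended by zero, is then a subsolution of the heat
equation. It tends to zero in $L^1$ as $\tau\to0$, so it vanishes. Again
$h/\tilde h$ is non-increasing, and the fluxes are ordered when the walls meet.

Let $\hat\varphi_{a,\gamma}(\zeta,\tau)$ be the solution of
$Y_\tau=Y_{\zeta\zeta}+\gamma Y_\zeta-a\zeta Y$ on $\zeta>0$, with $Y=0$ at
$\zeta=0$ and initial value $1_{[0,1]}$, divided by its mass. The substitution
$Y=e^{-\gamma\zeta/2}\tilde Y$ leads to the Dirichlet Airy operator. This
operator has discrete spectrum, and its semigroup maps $e^{-\gamma\zeta/2}$
into $L^2$ after a finite time. The eigenfunction expansion therefore shows
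that $\hat\varphi_{a,\gamma}\to\varphi_{a,\gamma}$ in $L^1$ as
$\tau\to\infty$. It also shows that the flux is
$K(a,\gamma)+O(e^{-\mu\tau})$ for $\tau\ge1$, with $\mu>0$, uniformly for
bounded $\gamma$.

Consider a line $L+\gamma\tau$ with $L\ge R+1$ and
$\Gamma\le\gamma\le\Gamma+1$. The wall starts to the left of it, since $s<S_1$.
Suppose that it first reaches the line at a time $\tau_1\ge1$. Compare $h$ with
$\varphi_{a,\gamma}(\zeta-L-\gamma\tau)$, and $v$ with
$\hat\varphi_{b,-\gamma}(L+\gamma\tau-\zeta,\tau)$. This gives
\[
K(a,\gamma)/u\le j(\tau_1)\le K(b,-\gamma)/w+Ce^{-\mu\tau_1},
\]
and hence $\gamma-\Gamma\le C_1e^{-\mu\tau_1}$.

Fix an integer $n_0\ge1$ with $2C_1e^{-\mu n_0}\le1$. Suppose that
$s-\Gamma\tau<L_n$ up to a time $n\ge n_0$, with $L_n\ge R+1$. Then the line
$L_n+(\Gamma+2C_1e^{-\mu n})\tau$ is never reached, and we may take
\[
L_{n+1}=L_n+2C_1(n+1)e^{-\mu n}.
\]
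This sequence is bounded. To start the induction, compare $v$ with the solution
of $Y_\tau=Y_{\zeta\zeta}+b\zeta Y$ that starts from $1_{[0,1]}$ and has a
fixed wall at a distant point. By the Gaussian bound on the heat kernel, its
normalised flux stays below $wK(a,0)/u$ up to time $n_0$. The same comparison
of fluxes shows that $s$ does not reach this point by then.

With the mirror argument we conclude that $|s-\Gamma\tau|<L$ for a constant
$L\ge R+1$. The ratio $h/\varphi_{a,\Gamma}(\zeta-\Gamma\tau-L)$ is then
non-increasing, so $S_1\le\Gamma\tau+C$. Similarly $S_2\ge\Gamma\tau-C$. This
bounds the first term of $E$, which equals $S_1-S_2$.

The ratio $h/\hat\varphi_{a,\Gamma}(\zeta-\Gamma\tau+L,\tau)$ is
non-decreasing. Together with the bound on $S_1$, this shows that for
$\tau\ge\tau_0$ the density $h$ has mass at least $c$ in
$[\Gamma\tau+L+1,\Gamma\tau+C]$. Let this mass evolve up to a time
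$\tau'\le\tau+1$, with potential $-a(\zeta-S_1)$ and absorption on the line
$L+\Gamma\tau$. A mass $c'>0$ survives. By (\ref{fb}) and the maximum
principle,
\[
1=\int h(\tau')\ge c'e^{u(\Lambda(\tau')-\Lambda(\tau))}.
\]
This bounds the increments of $\Lambda$ after $\tau_0$, and proves Lemma 4.

\subsection{The slow time-scale}

Choose $E_1$ larger than $2R$, than $E_0$, and than the values of $E$ for the
waves of Lemma 3 with $x\in I$. Let $\tau_\e\le\infty$ be the first time at
which $E=E_1$ or $\e S_1\in\partial I$.

If $E(\tau_\e)=E_1$ along a sequence $\e\to0$, Lemma 1 gives a limit with
$E=E_1$ at its final time. This contradicts Lemma 3 or Lemma 4. So for small
$\e$ we have $E<E_1$ until $\e S_1$ reaches $\partial I$.

Lemmas 1 and 3 also apply to any sequence of times that tends to infinity and
does not exceed $\tau_\e$. Hence for each $\delta>0$ there is a $\tau_1$ such
that, for all small $\e$,
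\[
|S_1(\tau)-S_1(\tau-1)-\Gamma(\e S_1(\tau))|\le\delta
\qquad(\tau_1\le\tau\le\tau_\e).
\]
Before $\tau_1$, and between integer times, $\e S_1$ moves only by $O(\e)$. The
values $\e S_1(n)$ thus follow an Euler scheme with step $\e$ for
$X'=\Gamma(X)$, with an arbitrarily small error in the velocity.

Since $\Gamma$ points inward at $\partial I$, we have $\tau_\e=\infty$ for
small $\e$. By Gronwall's inequality, $\e S_1(\tau)-X(\e\tau)\to0$ uniformly
for bounded $\e\tau$. The field $\Gamma$ also points inward at the ends of
every small interval around $x^*$. So both curves remain close to $x^*$ once
they have come close, and the convergence is uniform for all $\tau\ge0$.
Finally, $\e\tau=\sigma^{2/3}t$ and $\int|x-\e S_1|(H+V)\le3\e E_1$. This
proves Theorem 2.

\section{Conclusions}

When both bids influence the terms of a deal, the replicator equation with
small diffusive mutations has its own bargaining solution. Each side presses
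against the other and loses members at a rate proportional to the power $2/3$
of its marginal gain. These losses are caused by the same disagreements, so
they must be in the ratio of the two stakes. The result is the division that
minimises $\alpha/\sqrt u+\beta/\sqrt w$.

Objectives of this constant-elasticity form are familiar in welfare economics.
The new point is that the dynamics singles out the exponent $-1/2$, which comes
from the scaling of Airy's equation. The solution changes when one utility is
rescaled. This is natural here, since payoffs are growth rates and their size
matters in comparison with the mutation rate.

The selection needs no rare transitions between conventions. The population
stays almost always in agreement, while the terms of the agreement slide
towards $x^*$ in a time of order $\sigma^{-2/3}$.

Several questions remain. Theorem 1 covers all stationary solutions, but we
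have not proved that there is only one for a given $\sigma$. Theorem 2 concerns
product distributions that start in a narrow convention. For general initial
distributions one would first have to understand the fast replicator dynamics
near the mixed equilibria. Finally, with more than two bargainers every
disagreement is still shared by all, and it would be interesting to know
whether the same exponent appears.

\end{document}
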